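\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tg}{T_{\rm given}}
\newcommand{\Tu}{T_{\rm unknown}}

\title{Trading Representatives for Samples in\\ Few-for-Many Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-for-many identification selects a few of $K$ arms that together serve $M$ objectives. Allowing extra representatives is known to save computation, and we ask whether it also saves samples. For Gaussian rewards, we determine the minimax cost when the learner may return $\alpha$ times as many arms as its comparator. If the objective-wise ideal values are unknown, every budget up to a constant fraction of the arms requires order $K\log M/\epsilon^2$ pulls. If they are given, this term becomes $K\log M/(\alpha^4\epsilon^2)$ for known objective groups and $K\log M/(\alpha^2\epsilon^2)$ for latent groups. Our upper and lower bounds match up to universal constants once the error probability is at most $1/\log(KM)$. The algorithm bounds the number of objectives that a set leaves uncovered, at noise levels where those objectives cannot be located.
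\end{abstract}

\section{Introduction}
A service with thousands of user groups may be able to maintain only a few models, and it must compare the candidates through noisy evaluations. \citet{Xue26} formalize this task as \emph{few-for-many best-arm identification}. Each pull of an arm reveals a noisy value of every objective, and a set of arms is judged by its largest shortfall from the \emph{ideal point}, the vector of objective-wise optima.

Because the exact problem contains set cover, they also study a bicriteria relaxation. Their algorithm \textsc{BiAFM-Greedy} comes within $\epsilon$ of the best $L$ arms by returning $O(L\log M)$ arms, after $O(K\sigma^2\epsilon^{-2}\log(KM/\delta))$ pulls. Here the extra arms serve only to save time, since exhaustive search on the same data would succeed with exactly $L$ arms. This suggests a question: \emph{if computation is free, how many samples is an extra representative worth?}

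With one objective, it is worth very little. Even returning half of all the arms changes the sample complexity by only a constant factor \citep{CHZ25}. With many objectives, however, several imperfect arms can repair one another, so the learner may succeed without ever finding an optimal arm. We show that the resulting saving follows a power law, whose exponent depends on what the learner knows. Our contributions are the following.
\begin{itemize}
\item For a given ideal point, we design \textsc{FM-Boost}. Enlarging the output by a factor $\alpha$ divides its $K\log M$ sampling term by $\alpha^4$ for known groups and by $\alpha^2$ for latent groups (Theorem~\ref{thm:upper}).
\item We prove matching lower bounds against all adaptive algorithms (Theorem~\ref{thm:lower}). The exponent falls from four to two as soon as there are two latent representatives, and it remains two for every larger number.
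\item For an unknown ideal point, we show that extra representatives leave the order of the minimax cost unchanged (Theorem~\ref{thm:unknown}).
\end{itemize}
For example, take $K=M$, two comparator arms, $\delta=1/\log(KM)$ and $\alpha=\lceil(\log M)^{1/5}\rceil$. In units of $K\sigma^2/\epsilon^2$, the optimal cost has order $\log M$ when the ideal point is unknown. When it is given, the order is $(\log M)^{3/5}$ for latent groups and $(\log M)^{1/5}$ for two known groups of equal size.

\paragraph{Related Work.}
The closest result is the bicriteria guarantee of \citet{Xue26} described above. The loss comes from deterministic few-for-many optimization \citep{Lin25}, where the ideal point is an input. For a single objective, \citet{CHZ25} show that retaining an $\epsilon$-optimal arm in a list of $b$ arms costs $\Theta(\frac{K-b}{\epsilon^2}\log\frac{K-b}{K\delta})$ pulls when $\delta\leq\frac{K-b}{2K}$. In multiple testing, \citet{BVJ20} exploit the fact that effects can be counted more cheaply than they can be identified, which is also the principle behind our algorithm. To our knowledge, no earlier work gives a statistical trade-off between the number of returned arms and the number of objectives. Appendix~\ref{app:related} discusses further work and the origins of our tools.

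\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are universal. There are $K\geq2$ arms and $M\geq2$ objectives. A pull of arm $a$ returns an independent draw from $\mathcal N(\bm\mu_a,\sigma^2\mathbf I_M)$, where $\sigma$ is known and $\bm\mu_a\in\R^M$ is not. This is the Gaussian model of \citet[Section 4]{Xue26}, with ties allowed. Define the ideal values, the deficits, and the loss of an arm set $S$ on an objective set $G$ by
\[
\mu_m^\star=\max_a\mu_{a,m},\qquad
d_{a,m}=\mu_m^\star-\mu_{a,m},\qquad
d_m(S)=\min_{a\in S}d_{a,m},\qquad
\Phi_G(S)=\max_{m\in G}d_m(S).
\]
Let $\mathcal S_L$ be the family of $L$-element subsets of $[K]$.

\paragraph{Known Objective Groups.}
A partition $G_1,\ldots,G_Q$ of $[M]$ is given, and the comparator uses $L=1$ arm in each group. The partition is \emph{balanced} if every group has at least $\lfloor M/Q\rfloor$ objectives.

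\paragraph{Latent Objective Groups.}
The comparator uses $L$ arms jointly for all objectives, where $2\leq L\leq\min\{K,M\}$. Here we set $Q=1$ and $G_1=[M]$.

\paragraph{Bicriteria Identification.}
To treat the two settings together, define the nominal budget and the exponent
\[
B=QL,\qquad
p=\begin{cases}4,&L=1\quad\text{(known groups)},\\ 2,&L\geq2\quad\text{(latent groups)}.\end{cases}
\]
Fix an integer $\alpha\geq1$, an accuracy $0<\epsilon\leq\sigma$ and an error probability $0<\delta\leq1/100$. An algorithm is \emph{$(\alpha,\epsilon,\delta)$-PAC} if it returns sets $\widehat S_1,\ldots,\widehat S_Q$ of size at most $\alpha L$ such that, on every instance, with probability at least $1-\delta$,
\[
\Phi_{G_q}(\widehat S_q)\leq\min_{S\in\mathcal S_L}\Phi_{G_q}(S)+\epsilon
\qquad\text{for all }q\in[Q].
\]
Let $\Tg$ be the smallest $T$ for which some such algorithm, told the ideal point $\bm\mu^\star$, always makes at most $T$ pulls. Define $\Tu$ in the same way for algorithms that are not told $\bm\mu^\star$. Algorithms may be adaptive and randomized.

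\section{A Finite-Time Boosting Algorithm}
For the upper bounds, we rescale the rewards so that $\epsilon=14$. An \emph{observation of precision $s\geq1$} of arm $a$ is a draw from $\mathcal N((d_{a,m})_m,s^{-1}\mathbf I_M)$. Given $\bm\mu^\star$, we obtain one by averaging $\lceil\sigma^2s\rceil$ pulls and adding independent Gaussian noise to offset the rounding. In the original units, it costs $O(s\sigma^2/\epsilon^2)$ pulls. It therefore suffices to bound the total precision used.

\subsection{Detecting Uncovered Objectives}
Thresholding an observation of precision $s$ misclassifies an objective with probability $e^{-\Theta(s)}$. A signed statistic can have a much smaller bias, at the price of a large range. We can afford this price because we sum the statistic over many objectives.

\begin{lemma}[Coverage detector]\label{lem:detector}
Let $s\geq8\log(4L)$ and $k\geq1$. There is a function $f:\R^L\times\R^L\to\R$ with
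\[
\|f\|_\infty\leq\exp\bigl(20\,k^{p/(p-1)}s\bigr)
\]
whose mean $F(\theta)=\E f(X,X')$, for independent $X,X'\sim\mathcal N(\theta,s^{-1}\mathbf I_L)$, satisfies
\[
F\geq0\ \text{ everywhere},\qquad
F(\theta)\geq1\ \text{ if }\min_a\theta_a\geq3,\qquad
F(\theta)\leq9e^{-ks}\ \text{ if }\min_a\theta_a\leq0.
\]
\end{lemma}

The two exponents have a geometric origin. For one arm, the deficits that cover an objective form a half-line, and a bounded polynomial can grow very quickly just beyond an endpoint. For two arms whose deficits move in opposite directions, the uncovered values form a gap between two half-lines, and growth inside a gap is slower. The constants in Lemma~\ref{lem:detector} do not depend on $L$, so further arms cause no further loss.

\subsection{Few-for-Many Boosting}
\textsc{FM-Boost} first takes two observations $X_a,X_a'$ of every arm, at precision
\begin{equation}\label{eq:s}
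s=\max\left\{8\log\frac{BW}{\delta},\ \frac{5000^p\log M}{160\,\alpha^p}\right\},
\qquad W=\log(KM).
\end{equation}
This screening sample is shared by all groups and reused in every round. For each group, the subroutine \textsc{Shrink} (Algorithm~\ref{alg:shrink}) keeps weights $w_m$ on the unresolved objectives, with total $|w|$. In each round, it uses the detector to select $L$ arms that cover almost all of the weight. It then observes only those arms afresh and discounts the objectives that they appear to cover. In the pseudocode, $X_{S,m}-\gamma$ denotes the vector $(X_{a,m}-\gamma)_{a\in S}$.

\begin{algorithm}[tb]
\caption{\textsc{Shrink}}\label{alg:shrink}
\begin{algorithmic}[1]
\Require Group $G$, budget $L$, and observations $(X_a,X_a')_{a\in[K]}$ of precision $s$
\State $\widehat\gamma\gets\min_{S\in\mathcal S_L}\max_{m\in G}\min_{a\in S}X_{a,m}$; \ $\Gamma\gets\{\gamma\in\mathbb Z:|\gamma-\widehat\gamma|\leq W+1\}$
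\State $A\gets\emptyset$; \ $U\gets G$
\While{$|U|>e^{160s}$}\Comment{an epoch}
  \State $\ell\gets\log|U|$; \ $k\gets(\ell/(160s))^{1-1/p}$; \ $\eta\gets ks$; \ $w_m\gets1$ for $m\in U$
  \State Let $f$ be the detector of Lemma~\ref{lem:detector} for $(s,k)$
  \While{$|w|>e^{\ell/2}$}\Comment{a round}
    \State\label{line:select} Choose $(S,\gamma)\in\mathcal S_L\times\Gamma$ with the smallest $\gamma$ such that
    \Statex\hspace{6em}$\sum_{m\in U}w_mf(X_{S,m}-\gamma,X'_{S,m}-\gamma)\leq10e^{-\eta}|w|$; abort if there is none
    \State $A\gets A\cup S$; take a fresh observation $Y_a$ of precision $20\eta$ of each $a\in S$
    \State $w_m\gets e^{-\eta}w_m$ for every $m\in U$ with $\min_{a\in S}Y_{a,m}\leq\gamma+4$
    \State Abort if $|w|$ exceeds $e^{-\eta/2}$ times its value at the start of the round
  \EndWhile
  \State $U\gets\{m\in U:w_m\geq e^{-\ell/4}\}$
\EndWhile
\State\Return $(A,U)$
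\end{algorithmic}
\end{algorithm}

Let $(A_q,U_q)$ be the output for group $G_q$. A final subroutine, \textsc{Audit} (Lemma~\ref{lem:audit}), run with fresh samples and error probability $\delta/2$, chooses a set $S_q$ of $L$ arms for each small remainder $U_q$. \textsc{FM-Boost} returns $\widehat S_q=A_q\cup S_q$. After an abort, it returns arbitrary singletons.

\begin{theorem}[Sample complexity with a given ideal point]\label{thm:upper}
\textsc{FM-Boost} is $(\alpha,\epsilon,\delta)$-PAC, and its number of pulls is always
\[
O\left(\frac{\sigma^2}{\epsilon^2}\left[K\log\frac{B\log(KM)}{\delta}+\left(B+\frac K{\alpha^p}\right)\log M\right]\right).
\]
\end{theorem}

The $K\log M$ term is thus absorbed at $\alpha=\lceil(\log M)^{1/4}\rceil$ for known groups and at $\alpha=\lceil(\log M)^{1/2}\rceil$ for latent groups. Both are of smaller order than the factor $\log M$ used by greedy set cover.

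The proof never uses the sign of the deficits, so any given reference point can replace $\bm\mu^\star$. In particular, the reference point zero gives the same bound for maximizing $\min_m\max_{a\in S}\mu_{a,m}$, with no side information. Objective weights $\lambda_m$ are handled by scaling the coordinates and adding noise, which replaces $\sigma$ by $\sigma\max_m\lambda_m$.

\section{Information-Theoretic Lower Bounds}
We next show that both exponents are optimal, and that the other two terms are necessary.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that $K\geq320\alpha B$, that $\delta\leq1/\log K$, and that the partition is balanced. Then
\[
\Tg=\Omega\left(\frac{\sigma^2}{\epsilon^2}\left[K\log\frac B\delta+\left(B+\frac K{\alpha^p}\right)\log M\right]\right).
\]
If $\delta\leq1/\log(KM)$, then Theorem~\ref{thm:upper} shows that $\Omega$ can be replaced by $\Theta$.
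\end{theorem}

The hard instances hide each optimal arm, or complementary pair of arms, among decoys whose deficits have the same first $\log M$ moments. Any small collection of decoys fails on a common objective, so the learner has to find the hidden arms. All means in these instances lie in $[0,1]$ when $\epsilon\leq c/\sqrt{\log M}$, for a universal $c>0$.

\begin{theorem}[Unknown ideal point]\label{thm:unknown}
In both settings, for every $\alpha$ with $K\geq320\alpha B$,
\[
\Tu=\Omega\left(\frac{K\sigma^2}{\epsilon^2}\log\frac M\delta\right)
\qquad\text{and}\qquad
\Tu=O\left(\frac{K\sigma^2}{\epsilon^2}\log\frac{M\log(3K)}\delta\right).
\]
\end{theorem}

\citet{Xue26} distinguish the benchmark role of an arm from its representative role. The theorems above separate the costs of these roles. At $\alpha=1$, knowing the benchmarks does not change the minimax order. As $\alpha$ grows, finding representatives becomes polynomially cheaper, while learning the benchmarks does not.

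\section{Conclusion and Future Work}
We determined the minimax trade-off between representatives and samples in Gaussian few-for-many identification. It follows a fourth-power law for known groups and a square law for latent groups, and it disappears when the ideal point must be learned. For $\delta>1/\log(KM)$, our bounds leave an additive gap of order $K\sigma^2\epsilon^{-2}\log\log(KM)$.

The results concern statistical limits. Our constants are large, the selection step enumerates $\mathcal S_L$, and the analysis needs independent Gaussian coordinates. By comparison, \textsc{BiAFM-Greedy} runs in polynomial time and allows dependent sub-Gaussian noise. The trade-off under such noise remains open.

\appendix
\section{Extended Related Work}\label{app:related}
\paragraph{Pure exploration.}
The single-objective PAC complexity is due to \citet{EMM06} and \citet{MT04}. A term like our $K\log(B/\delta)$ arises in subset selection \citep{KTAS12}. Worst-coordinate criteria appear in maximin action identification \citep{GKK16} and feasible arm identification \citep{KS18}. \citet{CKCT25} identify the best arm of every objective, and \citet{Xue26b} use characteristic times to study when additional objectives make identification easier.

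\paragraph{Techniques.}
Our one-arm detector follows \citet{CDRV21}, who compose a Chebyshev polynomial with an exponential map of a half-line. We use a band-limited map so that the statistic is bounded. The detector for several arms adds noise and then extrapolates to a lower noise level, as in simulation--extrapolation \citep{CS94}. Related extrapolation problems are analyzed through bounded analytic functions in population recovery \citep{MS13,PSW17}. The reweighting is in the style of boosting \citep{FS97}. The lower bounds use moment matching as in \citet{CL11} and \citet{WY19}, and the second-moment method for sparse detection \citep{IS03}. Lemmas~\ref{lem:spike} and~\ref{lem:moments} are versions of these standard tools, proved here for completeness.

\section{Analysis of the Coverage Detector}
Let $T_D$ be the Chebyshev polynomial of degree $D$. It satisfies $|T_D|\leq1$ on $[-1,1]$, $T_D(\cosh u)=\cosh(Du)$, and $|T_D(z)|\leq(2|z|+1)^D$ for complex $z$. Below, $Z$, $Z'$ and $Z_a$ are independent standard normal variables.

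\begin{proof}[Proof of Lemma~\ref{lem:detector} for $L=1$]
The entire function $g(z)=\frac2\pi\int_0^z(\sin u/u)^2\,du$ is odd and increasing on $\R$, where $|g|\leq1$. Since $|\sin z/z|\leq e^{|\operatorname{Im}z|}$, integrating along a vertical segment gives $|g(z)|\leq e^{2|\operatorname{Im}z|}$. Set
\[
\omega=k^{-2/3},\qquad D=\lceil k^{4/3}s\rceil,\qquad
F(\theta)=2e^{-ks}\bigl[1+T_D(1+2g(\omega\theta))\bigr].
\]
Then $F\geq0$ on $\R$, and $F(\theta)\leq4e^{-ks}$ for $\theta\leq0$. For $\theta\geq1$, using $\omega\leq1$, we have
\[
1+2g(\omega\theta)\geq1+\tfrac4\pi\sin^2(1)\,\omega\geq1+0.9\omega\geq\cosh\sqrt\omega.
\]
Hence $F(\theta)\geq e^{-ks+D\sqrt\omega}\geq1$.

Define $f(x,x')=\E F(x+iZ/\sqrt s)$, which is real by symmetry. We have $|F(z)|\leq4\cdot7^De^{2D\omega|\operatorname{Im}z|}$ and $D\omega^2\leq2s$. Therefore
\[
\|f\|_\infty\leq8\cdot7^De^{2D^2\omega^2/s}\leq8(7e^4)^D\leq e^{20k^{4/3}s}.
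\]
Finally, $Z'+iZ$ is rotation invariant. The mean value property gives $\E f(X,X')=\E F(\theta+(Z'+iZ)/\sqrt s)=F(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detector} for $L\geq2$]
Let $\varphi$ be the standard normal density, and let $\Psi$ be its distribution function, extended to an entire function. The identity $\Psi(-\zeta)=1-\Psi(\zeta)=e^{-\zeta^2/2}\int_0^\infty e^{-\zeta u}\varphi(u)\,du$ shows that
\begin{equation}\label{eq:tail}
|\Psi(-\zeta)|=|1-\Psi(\zeta)|\leq\tfrac12e^{-\operatorname{Re}(\zeta^2)/2}
\qquad\text{when }\operatorname{Re}\zeta\geq0.
\end{equation}
Fix $\theta\in\R^L$ and put $v(z)=s(1+z)/2$. With the principal square root, the function
\[
H(z)=\prod_{a=1}^L\Psi\bigl(\sqrt{v(z)}\,(\theta_a-1)\bigr)\,\Psi\bigl(\sqrt s\,(\theta_a-2)\bigr)
\]
is analytic on $\operatorname{Re}z>-1$. For $z\in[0,1]$ we have $v(z)\leq s$, and $H(z)$ is the mean of the $[0,1]$-valued statistic
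\[
\chi_z(X,X')=\prod_{a=1}^L\PP\Bigl(X_a+\sqrt{1/v(z)-1/s}\,Z_a>1\Bigm|X\Bigr)\,\mathbf 1\{X_a'>2\}.
\]
We will extrapolate $H$ from $[0,1]$ to the point $x=4k$.

\emph{A bound independent of $L$.} Let $\operatorname{Re}z\geq0$. By Eq.~(\ref{eq:tail}), $|\Psi(\sqrt{v(z)}\,t)|\leq1+\frac12e^{-st^2/4}$ for all real $t$. An index with $\theta_a\leq2$ therefore contributes a factor of modulus at most $\frac32\cdot\frac12<1$ to $H(z)$. An index with $\theta_a>2$ contributes at most $1+\frac12e^{-s/4}$. Thus $|H(z)|\leq\exp(Le^{-s/4}/2)\leq2$.

\emph{Extrapolation.} Set
\[
D=\lceil4k^2s\rceil,\qquad z_j=\frac12+\frac j{2D}\quad(j\in[D]),\qquad
\Pi(z)=\prod_{j=1}^D\frac{z-z_j}{z+z_j}.
\]
Apply the residue theorem to $2xH(z)/(\Pi(z)(z^2-x^2))$ on the right half-plane. The integrand is $O(|z|^{-2})$ at infinity, and $|\Pi|=1$ on the imaginary axis. The sum of the residues thus has modulus at most $\frac1{2\pi}\int_\R\frac{4x}{x^2+y^2}\,dy=2$. Multiplying by $\Pi(x)$ gives
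\[
\Bigl|H(x)-\sum_{j=1}^Dc_jH(z_j)\Bigr|\leq2\Pi(x),
\qquad c_j=\frac{2x\,\Pi(x)}{(x^2-z_j^2)\,\Pi'(z_j)}.
\]
Since $(1-u)/(1+u)\leq e^{-2u}$ on $[0,1]$ and $z_j\geq1/2$, we have $0<\Pi(x)\leq e^{-D/x}\leq e^{-ks}$. The coefficients do not depend on $\theta$, and
\[
\sum_j|c_j|\leq\sum_j\frac1{|\Pi'(z_j)|}
\leq\sum_j\frac{2^D(2D)^{D-1}}{(j-1)!\,(D-j)!}
=\frac{2^D(4D)^{D-1}}{(D-1)!}\leq(8e)^D.
\]

\emph{The detector.} Let $f=2\sum_jc_j\chi_{z_j}+4e^{-ks}$. Then $\|f\|_\infty\leq3(8e)^D\leq e^{20k^2s}$ and
\[
0\leq2H(x)\leq F(\theta)\leq2H(x)+8e^{-ks}.
\]
Note that $v(x)\geq2ks$. If some $\theta_a\leq0$, Eq.~(\ref{eq:tail}) gives $H(x)\leq\frac12e^{-ks}$. If every $\theta_a\geq3$, it gives $H(x)\geq1-Le^{-s/2}\geq\frac12$. This proves all three properties.
\end{proof}

\section{Analysis of the Boosting Method: \textsc{FM-Boost}}
\subsection{Shrinking the unresolved objectives}
By Eq.~(\ref{eq:s}), we have $e^{s/8}\geq4LW$ and $s\geq11$. In every epoch, $s\leq\eta\leq\ell/160$ and $\|f\|_\infty\leq e^{\ell/8}$.

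\begin{lemma}[Cost of \textsc{Shrink}]\label{lem:cost}
Algorithm~\ref{alg:shrink} always performs at most
$\min\{W,\ 4700(\log M/(160s))^{1/p}\}$ rounds. Its fresh observations have total precision at most $160L\log M$.
\end{lemma}
\begin{proof}
An epoch starts with weight $e^\ell$ and ends once the weight is at most $e^{\ell/2}$. By the abort rule, it has at most
\[
\lceil\ell/\eta\rceil\leq2\ell/\eta=320\bigl(\ell/(160s)\bigr)^{1/p}
\]
rounds, which use precision at most $40L\ell$. At its end, at most $e^{3\ell/4}$ objectives have weight $e^{-\ell/4}$ or more. Thus each epoch multiplies $\ell$ by at most $3/4$, and the values of $\ell$ sum to at most $4\log M$. The claims follow because $8\log M/s\leq W$ and $320/(1-(3/4)^{1/4})<4700$.
\end{proof}

\begin{lemma}[Correctness of \textsc{Shrink}]\label{lem:shrink}
Let $\gamma^\star=\min_{S\in\mathcal S_L}\Phi_G(S)$. With probability at least $1-e^{-s/4}$, Algorithm~\ref{alg:shrink} does not abort, and its output satisfies $d_m(A)\leq\gamma^\star+6$ for every $m\in G\setminus U$.
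\end{lemma}
\begin{proof}
We exclude four events.

\emph{(i) A misplaced grid.} Except with probability $2KMe^{-sW^2/2}\leq2e^{1-s/2}$, every entry of $X$ is within $W$ of its mean. Then $|\widehat\gamma-\gamma^\star|\leq W$, so
\[
\lceil\gamma^\star\rceil\in\Gamma\subseteq\Gamma^\star:=\{\gamma\in\mathbb Z:|\gamma-\gamma^\star|\leq2W+1\}.
\]

\emph{(ii) An inaccurate score.} Draw in advance the standardized noise of the fresh observation of every arm in every round, and condition on it. This noise is independent of $(X,X')$. Now prescribe a sequence of pairs from $\mathcal S_L\times\Gamma^\star$ in place of the choices in line~\ref{line:select}. If the round that uses its last pair $(S,\gamma)$ is reached, then $U$, $\ell$, $\eta$ and $w$ at the start of that round are fixed. The summands of the score are independent over $m$, and $\sum_mw_m^2\leq|w|$. By Hoeffding's inequality,
\begin{equation}\label{eq:score}
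\Bigl|\sum_{m\in U}w_m\bigl[f(X_{S,m}-\gamma,X'_{S,m}-\gamma)-F(d_{S,m}-\gamma)\bigr]\Bigr|\leq e^{-\eta}|w|
\end{equation}
fails with probability at most
\[
2\exp\bigl(-\tfrac12e^{-2\eta-\ell/4}|w|\bigr)\leq2\exp\bigl(-\tfrac12e^{32s}\bigr).
\]
By Lemma~\ref{lem:cost}, only sequences of length at most $W$ matter. There are at most $2(K^L(4W+3))^W\leq2e^{4LW^2}\leq2\exp(e^{s/4})$ of them. So, except with probability $e^{-s}$, Eq.~(\ref{eq:score}) holds for all of these sequences. Outside event (i), it then holds for every candidate pair in every round of the actual run.

\emph{(iii) Too many missed discounts.} Given the past and the selected pair, an objective with $d_m(S)<\gamma+3$ escapes the discount with probability at most $e^{-10\eta}$. By Markov's inequality, the escaping weight exceeds $e^{-\eta}|w|$ with probability at most $e^{-9\eta}$. Over all rounds, this has probability at most $We^{-9s}\leq e^{-s}$.

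\emph{(iv) Too many false discounts.} Call a discount of $m$ false if $d_m(S)>\gamma+5$. In each round this has conditional probability at most $Le^{-10\eta}$. Let $N_m$ count the false discounts of $m$ in one epoch. Given the history before the epoch,
\[
\E e^{8\eta N_m}\leq(1+Le^{-2\eta})^W\leq e,
\qquad\text{so}\qquad
\PP(\eta N_m>\ell/4)\leq e^{1-2\ell}.
\]
A union bound over the $e^\ell$ objectives, and then over at most $W$ epochs, gives probability at most $We^{1-160s}\leq e^{-s}$.

These four events have total probability at most $9e^{-s/2}\leq e^{-s/4}$. Suppose that none occurs. By Lemma~\ref{lem:detector} and Eq.~(\ref{eq:score}), an optimal set passes the test in line~\ref{line:select} with threshold $\lceil\gamma^\star\rceil$. Hence a pair is always selected, and it has $\gamma\leq\gamma^\star+1$. For this pair, the same two facts give
\[
\sum_{m:\,d_m(S)\geq\gamma+3}w_m\leq\sum_mw_mF(d_{S,m}-\gamma)\leq11e^{-\eta}|w|.
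\]
Adding the escaping weight and the discounted weight, the new total is at most $13e^{-\eta}|w|\leq e^{-\eta/2}|w|$. Thus the algorithm never aborts.

An objective leaves $U$ only after more than $\ell/(4\eta)$ discounts in one epoch. By (iv), one of these is not false. In that round, $d_m(S)\leq\gamma+5\leq\gamma^\star+6$.
\end{proof}

\subsection{Covering the remaining objectives}
\begin{lemma}[\textsc{Audit}]\label{lem:audit}
Fix any reference point, a budget $L\leq K$, and nonempty objective sets $U_1,\ldots,U_Q$ with union $U$. Let $B=QL$. There is a procedure of total precision
\[
O\bigl(K\log(B|U|\log(3K)/\delta)\bigr)
\]
that, with probability at least $1-\delta$, returns sets $S_q\in\mathcal S_L$ with $\Phi_{U_q}(S_q)\leq\min_{S\in\mathcal S_L}\Phi_{U_q}(S)+4$, together with estimates of the deficits of their arms on $U$ with error at most $1$.
\end{lemma}
\begin{proof}
Put $\beta=\delta/(3B\log(3K))$. Take a coarse observation $X_a$ of every arm, at precision $s_0=2\log(2|U|/\beta)$. For each $q$ in turn, repeat the following steps.
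\begin{enumerate}
\item Choose $L$ surviving arms that minimize the loss on $U_q$ computed from $X$.
\item Take a fine observation $Y_a$, at precision $s_1=2\log(6K|U|/\delta)$, of each chosen arm that does not yet have one.
\item Delete every chosen arm with $\max_{m\in U}|X_{a,m}-Y_{a,m}|>2$. If none is deleted, accept the chosen set as $S_q$.
\end{enumerate}
Abort if fewer than $L$ arms survive, or if more than $b+K/\log(3K)$ fine observations are requested, where $b=\min\{K,B\}$. The total precision is at most $Ks_0+(b+K/\log(3K))s_1$. This has the stated order because $b\log K\leq K\log B+K$.

For the analysis, draw all fine observations in advance and fix an optimal set for each $U_q$. Call an observation accurate if its error on $U$ is at most $1$. A coarse observation is inaccurate with probability at most $\beta$. By the union bound and Markov's inequality, each of the following statements fails with probability at most $\delta/3$: all fine observations are accurate; the coarse observations of the optimal sets are accurate; at most $K/(B\log(3K))$ coarse observations are inaccurate.

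Suppose that all three hold. Every deleted arm has an inaccurate coarse observation, so the optimal sets survive. Rejected sets account for at most $K/\log(3K)$ fine observations and accepted sets for at most $b$, so there is no abort. The coarse error is at most $3$ on an accepted set and at most $1$ on the optimal set, which proves the loss bound. The fine observations provide the estimates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We omit empty remainders from \textsc{Audit} and set $S_q=\emptyset$ for them. Since $Qe^{-s/4}\leq\delta/2$, all calls to \textsc{Shrink} and the call to \textsc{Audit} succeed with probability at least $1-\delta$. Let $\gamma_q^\star$ be the optimal loss on $G_q$. The set $A_q$ has loss at most $\gamma_q^\star+6$ on $G_q\setminus U_q$, and $S_q$ has loss at most $\gamma_q^\star+4$ on $U_q$. Thus the output has the required accuracy.

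By Eq.~(\ref{eq:s}), $r=(\log M/(160s))^{1/p}\leq\alpha/5000$. If no round is performed for $G_q$, then $|\widehat S_q|\leq L$. Otherwise $r>1$, and Lemma~\ref{lem:cost} gives $|\widehat S_q|\leq(4700r+1)L\leq\alpha L$.

Screening uses precision $2Ks$, and the rounds use at most $160B\log M$. Since $|\bigcup_qU_q|\leq Qe^{160s}$, \textsc{Audit} uses $O(Ks)$. Substituting Eq.~(\ref{eq:s}) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We return to the original units and put $h=2\epsilon$ and $\Delta=h/\sigma$. Fix an $(\alpha,\epsilon,\delta)$-PAC algorithm with budget $T$, and let $\widehat S=\bigcup_q\widehat S_q$. We may assume that it makes at most $T$ pulls and has $|\widehat S|\leq\alpha B$ on every observation sequence, even one that does not match the announced ideal point. In this appendix, each hard instance is given by nonnegative deficits with a zero for every objective. Its means are $1-d_{a,m}$, so its ideal point is always $(1,\ldots,1)$.

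\subsection{Auxiliary lemmas}
We represent the rewards by tapes. A \emph{unit} is a set of arms that share one tape. The $i$-th pull made in the unit returns a fixed function of the pulled arm and the $i$-th entry of the tape.

\begin{lemma}[Hidden unit]\label{lem:hidden}
Let $i^\star$ be uniform on a family of $K'$ disjoint units. Suppose that the tapes can be coupled with reference tapes, independent of $i^\star$, so that with probability at least $1-\tau$ they differ only in the tape of $i^\star$ after its first $n$ entries. Let $E$ be the event that the family receives at most $N$ pulls and that $\widehat S$ meets at most $b$ of its units, one of which is $i^\star$. Then
\[
\PP(E)\leq\tau+\frac N{(n+1)K'}+\frac b{K'}.
\]
\end{lemma}
\begin{proof}
Run the algorithm on the reference tapes with the same internal randomness, and halt it if it requests more than $N$ pulls in the family. Let $V$ contain the units of the family that are pulled more than $n$ times. If the run finishes and its output meets at most $b$ of the units, add those to $V$. Then $V$ is independent of $i^\star$, and $|V|\leq N/(n+1)+b$. If the coupling succeeds and $i^\star\notin V$, the actual run agrees with the reference run until the latter ends. In that case $E$ does not occur.
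\end{proof}

\begin{lemma}[Hidden objective]\label{lem:spike}
Let $\PP_0$ be the law of a run on some instance. Fix a set $A$ of arms, a set $\mathcal M$ of objectives and a sign. For $m\in\mathcal M$, let $\PP_m$ be the law after $\mu_{a,m}$ is shifted by $\pm h$ for all $a\in A$. If $A$ receives at most $n$ pulls on an event $E$, then
\[
\Bigl|\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\PP_m(E)-\PP_0(E)\Bigr|\leq\sqrt{e^{n\Delta^2}/|\mathcal M|}.
\]
\end{lemma}
\begin{proof}
Halt the run if it requests more than $n$ pulls in $A$. The stopped history determines $E$. Its likelihood ratio is $\Lambda_m=\exp(\pm\Delta\sum_{i\leq N}Z_{i,m}-N\Delta^2/2)$, where $N\leq n$ counts the pulls in $A$ and $Z_{i,m}$ is their standardized noise. For $m\neq m'$, the product $\Lambda_m\Lambda_{m'}$ is the likelihood ratio for making both shifts, so it has mean one. Also, $e^{-N\Delta^2}\Lambda_m^2$ is the likelihood ratio for a doubled shift, so $\E_0\Lambda_m^2\leq e^{n\Delta^2}$. The average of the $\Lambda_m$ therefore has variance at most $e^{n\Delta^2}/|\mathcal M|$. The claim follows from the Cauchy--Schwarz inequality.
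\end{proof}

\begin{lemma}[Moment matching]\label{lem:moments}
Let $D\geq1$ be an integer.
\begin{enumerate}
\item For $x>0$, there are laws $P_{\rm good}$ on $[-1,0]$ and $P_{\rm dec}$ on $[-1,0]\cup\{x\}$ that have the same first $D$ moments and satisfy $P_{\rm dec}(\{x\})\geq e^{-2D\sqrt x}$.
\item If two laws on $\{u:u^2\leq D/e^3\}$ have the same first $D$ moments, then their convolutions with $\mathcal N(0,1)$ are within $e^{-D}$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_0,\ldots,y_D\in[-1,0]$ be the points where $T_D(1+2y)=\pm1$, with Lagrange polynomials $l_i$. The signed measure $\delta_x-\sum_il_i(x)\delta_{y_i}$, built from point masses, annihilates all polynomials of degree at most $D$. The sign of $l_i(x)$ is $T_D(1+2y_i)$, so $\sum_i|l_i(x)|=T_D(1+2x)$. This is at most $e^{2D\sqrt x}$, because $1+2x\leq\cosh(2\sqrt x)$. The positive and negative parts of the measure thus have a common mass of at most $e^{2D\sqrt x}$. Normalizing them gives $P_{\rm dec}$ and $P_{\rm good}$.

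For the second claim, use the expansion $\varphi(z-u)/\varphi(z)=\sum_ju^j\mathrm{He}_j(z)/j!$. The Hermite polynomials are orthogonal in $L^2(\varphi)$, with squared norms $j!$. By the Cauchy--Schwarz inequality and $j!\geq(j/e)^j$, the distance is at most
\[
\Bigl(\sum_{j>D}\frac{(D/e^3)^j}{j!}\Bigr)^{1/2}\leq\Bigl(\sum_{j>D}e^{-2j}\Bigr)^{1/2}\leq e^{-D}.\qedhere
\]
\end{proof}

We now bound $T$ below by each of the three terms of the theorem.

\subsection{The confidence term}
Choose distinct objectives $m_1,\ldots,m_B$, taking one from each group if the groups are known. Draw arms $a_1,\ldots,a_B$ independently and uniformly. Set $d_{a,m_j}=h$ for $a\neq a_j$, and set all other deficits to zero. The optimal losses are zero, and a correct output contains every $a_j$.

Let $n=\lfloor8T/K\rfloor$ and $I=n\Delta^2$. Let $P_h$ and $P_0$ be the laws of $n$ samples of an entry with deficit $h$ and $0$, respectively. Under $P_h$, the variable $\log(dP_0/dP_h)$ has law $\mathcal N(-I/2,I)$. Since $-I/2-2\sqrt I\geq-I-2$, the event $C$ that it is at least $-I-2$ has $P_h(C)\geq7/8$. Consequently,
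\[
P_0\geq\kappa\,P_h(\cdot\mid C),\qquad\kappa=e^{-I-3}.
\]
We can therefore generate the first $n$ samples of entry $(a_j,m_j)$ by tossing an independent coin with heads probability $\kappa$. On heads we draw them from $P_h(\cdot\mid C)$, and on tails from the residual law.

Condition on $j$ being the first index with heads. Then $a_j$ is still uniform and independent of the samples of all other objectives, and $P_h(\cdot\mid C)$ is within $1/8$ of $P_h$ in total variation. Apply Lemma~\ref{lem:hidden} with single arms as units, and with reference tapes in which every arm has deficit $h$ on $m_j$. The conditional probability that $a_j\in\widehat S$ is at most $\frac18+\frac18+\frac1{320}<\frac12$. Hence
\[
\delta\geq\tfrac12\bigl(1-(1-\kappa)^B\bigr)\geq\tfrac14\min\{1,\kappa B\}.
\]
As $\delta\leq1/100$, we obtain $I\geq\log(B/(4\delta))-3\geq\frac1{25}\log(B/\delta)$, and so
\begin{equation}\label{eq:conf}
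T\Delta^2\geq\frac K{200}\log\frac B\delta.
\end{equation}

\subsection{The cost per representative}
Form $B$ disjoint clusters, each with $K'=\lfloor K/B\rfloor\geq320\alpha$ arms and $M'=\lfloor M/B\rfloor$ objectives. For known groups, take the objectives of cluster $j$ from $G_j$. On the objectives of a cluster, its own arms have deficit $0$ and all other arms have deficit $h$. Unused objectives have zero deficits. Now, independently in each cluster $j$, choose a uniform arm $a_j$ and a uniform objective $m_j$, and raise the deficit of its other arms on $m_j$ to $h$. Again, a correct output contains every $a_j$.

Let $E_{j,a}$ be the event that cluster $j$ receives at most $n=4T/B$ pulls and that $\widehat S$ contains at most $4\alpha$ of its arms, including $a$. Fix the choices in the other clusters, and let $\PP_0$ refer to the instance in which cluster $j$ is left unmodified. Summing over the arms of the cluster, $\sum_a\PP_0(E_{j,a})\leq4\alpha$. Apply Lemma~\ref{lem:spike} to the arms of the cluster other than $a$, and average over $a$. This gives
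\[
\PP(E_{j,a_j})\leq\tfrac1{80}+\sqrt{e^{n\Delta^2}/M'}.
\]
Fewer than $B/4$ clusters exceed the limit on pulls, and fewer than $B/4$ exceed the limit on returned arms. A correct output thus forces at least $B/2$ of the events $E_{j,a_j}$. Markov's inequality gives $0.99\leq\frac1{40}+2\sqrt{e^{n\Delta^2}/M'}$, so $4T\Delta^2\geq B\log(M'/5)$. Since $\log M\leq\log(M'/5)+\log(10B)$, combining this with Eq.~(\ref{eq:conf}) yields $T\Delta^2=\Omega(B\log M)$.

\subsection{The trade-off term}
It remains to prove that $T\Delta^2=\Omega(K\alpha^{-p}\log M)$.

\paragraph{Reductions.}
For known groups, setting all deficits outside $G_1$ to zero leaves the problem with $Q=L=1$ and $|G_1|\geq M/(2Q)$ objectives. This changes the desired bound by at most $K\log(2Q)$, which Eq.~(\ref{eq:conf}) absorbs. So let $Q=1$. We may also assume that $M$ exceeds a large universal constant and that
\[
\log K\leq M^{1/8},\qquad L\leq M^{1/16},\qquad\alpha^p\leq\log M.
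\]
Otherwise $\alpha^{-p}\log M=O(\log(L/\delta))$, and Eq.~(\ref{eq:conf}) suffices. This is the only use of $\delta\leq1/\log K$. In particular, we now have $\alpha L\leq M^{1/8}$.

\paragraph{Construction.}
Set
\[
J=\max\{1,\lfloor L/2\rfloor\},\qquad b=\lceil4\alpha L/J\rceil,\qquad K'=\lfloor K/(4J)\rfloor.
\]
Then $b\leq12\alpha$ and $Jb\leq5\alpha L$, so $K'\geq16b$. Form $J$ disjoint clusters, each with $K'$ units and $b+1$ further \emph{anchor} arms. A unit is one arm if $L=1$ and a pair of arms if $L\geq2$. Assign to each anchor its own block of $\lfloor M/(J(b+1))\rfloor\geq M^{3/4}$ objectives. The objectives of a cluster are the blocks of its anchors. Unused objectives have zero deficits.

Take the laws of Lemma~\ref{lem:moments} with $D=\lceil\log(16M)\rceil\leq2\log M$ and $x=(16b)^{-2}$. Independently in each cluster, declare one uniformly chosen unit \emph{good} and the others \emph{decoys}. For each unit and each objective $m$ of its cluster, independently draw $y$ from $P_{\rm good}$ or $P_{\rm dec}$, according to the type of the unit, and put
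\[
t_m=\begin{cases}h(y/x-1),&L=1,\\ \pm h\sqrt{1-y/x}\ \text{ with a uniform random sign},&L\geq2.\end{cases}
\]
Put $t_m=0$ on all other objectives. In both cases, $|t_m|\leq\rho:=h(2/x)^{p/4}$, and the first $D$ moments of $t_m$ do not depend on the type of the unit. Note that $\rho^2=O(h^2\alpha^p)$.

On the objectives of its cluster, a single-arm unit has deficit $\rho+h+t_m$. The two arms of a pair have deficits $\rho+h+t_m$ and $\rho+h-t_m$. An anchor has deficit $0$ on its own block. Every other deficit on a block equals $\rho+h$. All deficits lie in $[0,2\rho+h]$, and $2\rho+h=O(\epsilon\sqrt{\log M})$. A good unit has $y\leq0$, so one of its arms has deficit at most $\rho$ on each objective of its cluster. The good units contain at most $L$ arms in total. Hence the optimal loss is at most $\rho$.

\paragraph{Decoys do not cover.}
Call the instance \emph{regular} if, for every cluster, every block in it and every $b$ decoys in it, the block contains an objective at which all these decoys have $t_m=0$. A fixed objective has this property with probability at least $e^{-2Db\sqrt x}\geq M^{-1/4}$. The instance is therefore irregular with probability at most
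\[
K^{b+1}e^{-\sqrt M}\leq\exp\bigl(6M^{1/4}-\sqrt M\bigr)\leq\tfrac18.
\]
Suppose that the instance is regular, and that in some cluster $\widehat S$ contains at most $b$ arms and misses the good unit. Then it also misses one of the $b+1$ anchors. In the block of that anchor, there is an objective on which every returned arm has deficit $\rho+h>\rho+\epsilon$. The output is thus incorrect.

\paragraph{Good units are hard to find.}
Give each unit a tape of independent $\mathcal N((t_m)_m,\sigma^2\mathbf I_M)$ vectors. By the symmetry of the noise, a pull of any arm in the unit can be generated as a fixed vector plus or minus the next tape entry. Let $n=\lfloor\sigma^2D/(e^3\rho^2)\rfloor$. In each coordinate, the first $n$ entries have a sufficient statistic with conditional law $\mathcal N(\sqrt n\,t_m/\sigma,1)$. By Lemma~\ref{lem:moments}, the first $n$ entries of a good tape and a decoy tape are within $Me^{-D}\leq1/16$ in total variation.

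Suppose that $T\leq JK'(n+1)/64$. Let $E_j$ be the event that the units of cluster $j$ receive at most $4T/J$ pulls and that $\widehat S$ meets at most $b$ of them, including the good one. Apply Lemma~\ref{lem:hidden}, with reference tapes in which every unit of cluster $j$ is a decoy. It gives $\PP(E_j)\leq3/16$.

Fewer than $J/4$ clusters receive more than $4T/J$ pulls, and fewer than $J/4$ contain more than $b$ returned arms. A correct output on a regular instance therefore forces at least $J/2$ of the events $E_j$. By Markov's inequality, the success probability is at most $\frac38+\frac18=\frac12$, a contradiction. Hence
\[
T>\frac{JK'(n+1)}{64}=\Omega\left(\frac{K\sigma^2D}{\rho^2}\right)=\Omega\left(\frac{K\log M}{\Delta^2\alpha^p}\right).
\]
Together with the two preceding bounds, this proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:unknown}}
\begin{proof}
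For the upper bound, rescale so that $\epsilon=14$ and apply Lemma~\ref{lem:audit} twice, each time with error probability $\delta/2$. The first call uses the reference point zero, budget one, and the $M$ singleton objective sets. For every $m$, it finds an arm within $4$ of the best and estimates its mean within $1$. This gives a vector $\widehat{\bm z}$ with $\|\widehat{\bm z}-\bm\mu^\star\|_\infty\leq5$. The second call uses fresh samples, the reference point $\widehat{\bm z}$, budget $L$, and the sets $G_q$. Replacing $\bm\mu^\star$ by $\widehat{\bm z}$ changes every loss by at most $5$, so the output is within $4+10=14$ of optimal. Since $B\leq M$, both calls have the stated cost.

For the lower bound, let $\PP_0$ refer to the instance in which every mean is $1/2$, and put $n=8T/K$. By averaging over arms, there is an arm $a$ for which the event
\[
E=\{a\notin\widehat S\text{ and $a$ is pulled at most $n$ times}\}
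\]
has $\PP_0(E)\geq1-\frac18-\frac1{320}\geq\frac34$. If any one mean $\mu_{a,m}$ is raised by $h=2\epsilon$, then a correct output must contain $a$, so $\PP_m(E)\leq\delta$. Lemma~\ref{lem:spike} gives $e^{n\Delta^2}\geq(0.74)^2M\geq M/2$, that is, $8T\Delta^2\geq K\log(M/2)$. The proof of Eq.~(\ref{eq:conf}) used neither balance nor $\delta\leq1/\log K$, so that bound also applies. Adding the two bounds proves the claim.
\end{proof}

\end{document}
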